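# A Short Proof of Boggs's Convergence Theorem for the Chebyshev Solution of Overdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs approximated a Chebyshev solution $x^*$ of a linear system by integrating an equation $x'=f(x,p,\delta)$, where $p$ is an exponent and $\delta$ estimates the minimal residual $\Delta$. Suppose that $\Delta>0$, that the rows attaining it have full column rank, that $p$ is large, and that $p|\delta-\Delta|$ is small. His main theorem bounds the limiting error of solutions starting near $x^*$ by $c\|f(x^*,p,\delta)\|$, with $c$ independent of $p$. We derive it from one mean value inequality on a ball of radius proportional to $1/p$. A separate argument enlarges the radius to a constant. An example shows that the restriction on $\delta$ cannot be dropped.

**1. Introduction.** This paper gives an elementary proof of the main theorem of Boggs [4]. Let $A$ be a real $M\times N$ matrix with $M>N$, let $b\in R^M$, and put $r(x)=Ax-b$. A Chebyshev solution is a point $x^*$ attaining

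$$\Delta=\min_x\|r(x)\|_\infty. \tag{C}$$

Pólya's algorithm approaches such a point through the $l_p$ solutions as $p\to\infty$. By differentiating these solutions with respect to $p$ and rescaling by an estimate $\delta$ of $\Delta$, Boggs was led to the initial value problem

$$x'(t)=f(x,p,\delta),\qquad x(0)=x_0, \tag{1.1}$$

whose right-hand side is recalled in Section 2. Assume that $\Delta>0$ and that the rows attaining $\Delta$ at $x^*$ have full column rank. His main theorem [4, Theorem 3.4] states that

$$\limsup_{t\to\infty}\|x(t)-x^*\|\le c\,\|f(x^*,p,\delta)\| \tag{1.2}$$

with $c$ independent of $p$, provided that $p$ is large enough and that $\delta$ and $x_0$ are close enough to $\Delta$ and $x^*$. The parameters are taken along a sequence with $p_j\to\infty$ and

$$(\Delta/\delta_j)^{p_j-2}\to1,\qquad\text{that is,}\qquad p_j|\delta_j-\Delta|\to0. \tag{1.3}$$

We have corrected two misprints here. The term $-x^*$ is missing from the printed form of (1.2). The exponent in (1.3) appears in the sentence introducing [4, Lemma 3.2] but not in the lemma itself, and without it the theorem is false (Example 1 below).

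The only earlier proof known to us is the one in [4]. It differentiates $f$, including the inverse matrix that $f$ contains, and locates the eigenvalues of the limiting Jacobian. It then bounds a Taylor remainder by means of a Lipschitz constant for $f_x$ that is uniform in $p$ and $\delta$. Finally, it invokes a perturbation theorem from a manuscript of Boggs and Dennis (see [5] for their published stability theory). The Lipschitz constant is asserted without proof, and in general it does not exist (Example 2).

We never differentiate $f$. The field has the form $-B^{-1}G$, and within a small multiple of $1/p$ from $x^*$, both $B$ and the Jacobian of $G$ are close to one fixed matrix. The mean value theorem then gives an inequality from which (1.2) follows at once. No eigenvalues, second derivatives or stability theorems are needed. Comparison with a fixed matrix is a standard device for Newton-like methods [8], and the derivative of $G$ and its limit at $x^*$ occur in the proof of [4, Lemma 3.3]. The simplification comes from making the comparison on a whole ball of the right size.

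Section 2 fixes the notation. Section 3 contains the complete proof of Boggs's theorem, with explicit thresholds, and of its consequence [4, Theorem 3.5]. His statement does not specify whether the thresholds may depend on $p$. In Section 4 we show that the one for $\delta$ must, and that the one for $x_0$ need not, so the theorem is also proved in its strongest reading with respect to $x_0$.

**2. Algorithms.** Let $a_i^T$ be the $i$th row of $A$, let $W=\{i:|r_i(x^*)|=\Delta\}$, and let $A^*$ consist of the rows indexed by $W$. *Throughout the paper, $\Delta>0$ and the columns of $A^*$ are independent.* We do not assume that $x^*$ is isolated.

For $p>3$ and $\delta>0$, put $s_i=r_i(x)/\delta$ and

$$g(s)=s|s|^{p-2}\ln|s|,\qquad g(0)=0,$$

and define

$$B(x)=\sum_{i=1}^M|s_i|^{p-2}a_ia_i^T,\qquad G(x)=\delta\sum_{i=1}^M g(s_i)a_i .$$

In the notation of [4], these are $A^TEA$ and $\delta\tilde A^Tu$. The theorem concerns the two fields

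$$f_1(x)=-B(x)^{-1}G(x),\qquad f_3(x)=-B(x^*)^{-1}G(x), \tag{2.1}$$

and $f$ denotes either one. Both are continuously differentiable where the inverse exists. The only derivative that the proof requires is

$$G'(x)=\sum_{i=1}^M g'(s_i)a_ia_i^T,\qquad g'(s)=|s|^{p-2}\bigl(1+(p-1)\ln|s|\bigr), \tag{2.2}$$

with $g'(0)=0$.

Changing the sign of an equation does not affect $B$ or $G$, and the fields (2.1) are covariant under linear changes of the variable $x$. We may therefore arrange that

$$r_i(x^*)=\Delta\quad(i\in W),\qquad \sum_{i\in W}a_ia_i^T=I. \tag{2.3}$$

We use the Euclidean norm in these coordinates. Any other norm changes the constants only by factors independent of $p$ and $\delta$.

Fix $\theta\in(0,1)$ with $|r_i(x^*)|<\theta\Delta$ for all $i\notin W$, and write

$$y=x-x^*,\qquad F=\|f(x^*,p,\delta)\|.$$

The conditions on the parameters are

$$p\ge1/\varepsilon,\qquad |\delta-\Delta|\le\varepsilon^2/p. \tag{2.4}$$

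For any fixed $\varepsilon>0$, a sequence satisfying (1.3) eventually satisfies (2.4). The constants implied by $O(\cdot)$, and the meaning of "sufficiently small," depend only on $A$, $b$ and $x^*$.

**3. Convergence Analysis.** We first estimate $F$. At $x^*$, both $B$ and $G$ contain the factor $\beta=(\Delta/\delta)^{p-2}$. After it is removed, the rows outside $W$ contribute $O(\theta^p)$ to each, and the rows in $W$ contribute $I$ and $O(|\ln(\Delta/\delta)|)$, respectively. Hence, for $p$ large and $\delta$ near $\Delta$,

$$B(x^*)=\beta\bigl(I+O(\theta^p)\bigr),\qquad F=O(|\delta-\Delta|+\theta^p). \tag{3.1}$$

Under (2.4) we have $\theta^p=O(p^{-3})=O(\varepsilon^2/p)$. Thus $F=O(\varepsilon^2/p)$, and $4F<\varepsilon/p$ when $\varepsilon$ is small.

LEMMA 3.1. *Let $\varepsilon$ be sufficiently small and assume* (2.4). *Then $f$ is defined on the ball $\|y\|\le\varepsilon/p$, and on that ball*

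$$\|y+f(x)\|\le\tfrac12\|y\|+2F. \tag{3.2}$$

*Proof.* Let $x$ lie in the ball. If $i\in W$, then $s_i=1+O(\varepsilon/p)$, so $p\ln s_i=O(\varepsilon)$, and both $|s_i|^{p-2}$ and $g'(s_i)$ equal $1+O(\varepsilon)$. If $i\notin W$, then $|s_i|\le\theta$, and both are at most $p\theta^{p-3}=O(\varepsilon)$ in absolute value. By (2.2) and (2.3),

$$B(x)=I+O(\varepsilon),\qquad G'(x)=I+O(\varepsilon)$$

throughout the ball. In particular, $B(x)$ is invertible. Integrating $G'$ along the segment from $x^*$ to $x$ gives

$$G(x)=-B(x^*)f(x^*)+\bigl(I+O(\varepsilon)\bigr)y .$$

Multiplying by $-B(x)^{-1}$ or by $-B(x^*)^{-1}$, we obtain

$$y+f(x)=O(\varepsilon)\,y+\bigl(I+O(\varepsilon)\bigr)f(x^*),$$

which implies (3.2). Q.E.D.

We can now prove Boggs's theorem.

THEOREM 3.2. *Let $f=f_1$ or $f_3$, let $\varepsilon$ be sufficiently small, and assume* (2.4). *If $\|x_0-x^*\|\le\varepsilon/p$, then the solution of* (1.1) *exists for all $t\ge0$ and satisfies*

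$$\|x(t)-x^*\|\le4\,\|f(x^*,p,\delta)\|+e^{-t/2}\|x_0-x^*\|. \tag{3.3}$$

*In particular,* (1.2) *holds with $c=4$.*

*Proof.* By (3.2),

$$y^Ty'=y^T\bigl(y+f(x)\bigr)-\|y\|^2\le-\tfrac12\|y\|\bigl(\|y\|-4F\bigr).$$

Since $4F<\varepsilon/p$, this is negative on the boundary of the ball. The solution therefore stays in the ball and exists for all time. The same inequality shows that $e^{t/2}(\|y\|-4F)$ is nonincreasing wherever it is positive, which gives (3.3). Q.E.D.

The convergence result [4, Theorem 3.5] follows, without its assumption that $x^*$ be isolated.

THEOREM 3.3. *Let $f=f_1$ or $f_3$, let $p_j\to\infty$ and $\delta_j\to\Delta$, and put $F_j=\|f(x^*,p_j,\delta_j)\|$. If $\|x_j-x^*\|\le cF_j$ for a fixed $c$, then $x_j\to x^*$.*

*If also* (1.3) *holds and $c>4$, then for all large $j$, each solution in Theorem* 3.2 *with parameters $(p_j,\delta_j)$ eventually satisfies $\|x(t)-x^*\|<cF_j$ when $F_j>0$, and tends to $x^*$ when $F_j=0$.*

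*Proof.* By (3.1), $F_j\to0$. The second assertion follows from (3.3). Q.E.D.

*Remarks.* 1. Inequality (3.2) also covers Euler's method with step $0<h\le1$. The errors of the iterates satisfy

$$\|y_{k+1}\|\le(1-h)\|y_k\|+h\|y_k+f(x_k)\|\le(1-h/2)\|y_k\|+2hF .$$

Under the hypotheses of Theorem 3.2, the iterates thus remain in the ball and $\|y_k\|\le4F+(1-h/2)^k\|y_0\|$.

2. In $f_3$, the matrix may be frozen at any point of the ball, for instance at $x_0$ as in Boggs's computations. The proof of Lemma 3.1 uses only that this matrix is $I+O(\varepsilon)$.

3. For the field $f_2=-(A^TA)^{-1}G$ of [4], the same proof gives

$$y+f_2(x)=\bigl(I-(A^TA)^{-1}+O(\varepsilon)\bigr)y+f_2(x^*).$$

Since $A^TA\ge I$, we have $\|I-(A^TA)^{-1}\|<1$. So Theorem 3.2 holds for $f_2$ as well, with other constants in place of $4$ and $1/2$.

**4. Size of the Neighborhoods.** We now show that the starting point may be taken in a ball that does not shrink as $p$ grows. This supplement is not used in Section 3.

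For $f_1$ we use the classical fact that a weighted least squares solution is an average of solutions of square subsystems. It is associated with Dikin and with Ben-Tal and Teboulle [3]; see [6] for references. If $D$ is a positive diagonal matrix, then Cramer's rule and the Cauchy–Binet formula give

$$(A^{*T}DA^*)^{-1}A^{*T}Dw=\sum_S\omega_SA_S^{-1}w_S,\qquad \omega_S=\frac{(\det A_S)^2\det D_S}{\det(A^{*T}DA^*)}. \tag{4.1}$$

Here $S$ runs over the $N$-element subsets of $W$ for which the row submatrix $A_S$ is nonsingular. The $\omega_S$ are positive and sum to one, so (4.1) is $O(\|w\|)$ uniformly in $D$.

The argument for $f_3$ is a continuous analogue of the boundedness of successive projections on finitely many hyperplanes, proved by Aharoni, Duchet and Wajnryb [1] and by Meshulam [7]; see also [2]. We give a direct proof.

THEOREM 4.1. *There is a $\rho>0$, depending only on $A$, $b$ and $x^*$, with the following property. Let $f=f_1$ or $f_3$ as in* (2.1), *let $\varepsilon$ be sufficiently small, and assume* (2.4). *If $\|x_0-x^*\|\le\rho$, then the solution of* (1.1) *exists for all $t\ge0$ and satisfies* (1.2) *with $c=4$.*

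*Proof.* Put $\tau=\theta^{1/5}$. Take $\rho$ and $\varepsilon$ so small that, for $\|y\|\le2\rho$,

$$\tau\le s_i\le1/\tau\quad(i\in W),\qquad |s_i|\le\theta\quad(i\notin W).$$

Let $B_W$ and $G_W$ be the contributions to $B$ and $G$ of the rows in $W$. They differ from $B$ and $G$ by $O(\tau^{5p})$, while $B\ge B_W\ge\tau^pI$ and $G=O(\tau^{-p})$. Together with (3.1), this gives

$$f_1=-B_W^{-1}G_W+O(\tau^{2p}),\qquad \beta f_3=-G_W+O(\tau^{2p}). \tag{4.2}$$

By Theorem 3.2, we need only show that a solution starting with $\varepsilon/p<\|y\|\le\rho$ leaves the shell $\varepsilon/p\le\|y\|\le2\rho$ through its inner boundary.

*The field $f_1$.* For $i\in W$ we have $r_i=\Delta+a_i^Ty$, and hence

$$r_i\ln(r_i/\delta)=a_i^Ty+w_i,\qquad w_i=O(\|y\|^2+|\delta-\Delta|).$$

With $D=\operatorname{diag}(s_i^{p-2})_{i\in W}$, we have $B_W=A^{*T}DA^*$ and $G_W=B_Wy+A^{*T}Dw$. By (4.1) and (4.2), in the shell,

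$$y+f_1(x)=O(\|y\|^2+\varepsilon^2/p)=O\bigl((\rho+\varepsilon)\|y\|\bigr).$$

After decreasing $\rho$ and $\varepsilon$, we get $\|y+f_1\|\le\frac12\|y\|$. Thus $\|y\|$ decreases exponentially in the shell, as required.

*The field $f_3$.* For $J\subseteq W$, let $Q_J$ be the orthogonal projection onto $\{v:a_i^Tv=0\text{ for all }i\in J\}$. Let $\mu$ be the least nonzero value of $\|Q_Ja_i\|$ for $J\subseteq W$ and $i\in W$. Put $L=1+16/\mu^2$ and $\eta=\varepsilon^2/p$, and define

$$V(y)=\max_{J\subseteq W}\bigl(\|Q_Jy\|^2+L^{|J|}\eta^2\bigr).$$

Then $\|y\|^2\le V(y)\le\|y\|^2+L^M\eta^2$.

Suppose that $J$ attains the maximum, and write $v=Q_Jy$ and $\ell=L^{|J|/2}\eta$. Comparison with the empty set gives $\|y-v\|\le\ell$. Since $\|a_i\|\le1$ for $i\in W$ by (2.3), and $|\delta-\Delta|\le\ell$, it follows that

$$|r_i-\delta-a_i^Tv|\le2\ell\qquad(i\in W).$$

If $i\in W$ and $a_i^Tv\ne0$, then $i\notin J$, and comparison with $J\cup\{i\}$ gives

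$$\frac{(a_i^Tv)^2}{\|Q_Ja_i\|^2}=\|Q_Jy\|^2-\|Q_{J\cup\{i\}}y\|^2\ge(L-1)\ell^2 ,$$

so that $|a_i^Tv|\ge4\ell$. Consequently,

$$(r_i-\delta)\,a_i^Tv\ge\tfrac12(a_i^Tv)^2\qquad\text{for every }i\in W .$$

By the mean value theorem for the logarithm, $\delta g(s_i)=m_i(r_i-\delta)$ with $m_i\ge\tau^p$. Summing over $W$ and using (2.3), we find that $v^TG_W\ge\frac12\tau^p\|v\|^2$.

In the shell, $\|v\|\ge\varepsilon/p-L^{M/2}\eta\ge1/(2p^2)$ for small $\varepsilon$. The error term in (4.2) is therefore negligible, and

$$\beta\,v^Tf_3\le-\tfrac14\tau^p\|v\|^2\le-\tau^p/(16p^4).$$

The right derivative of $V$ along the solution is the largest value of $2v^Tf_3$ over the maximizing sets $J$. So $V$ decreases at a rate bounded away from zero while the solution is in the shell. Initially $V\le\rho^2+L^M\eta^2<4\rho^2$, so the outer boundary is never reached. Since $V\ge0$, the inner boundary is reached in finite time. Q.E.D.

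*Example 1 (the threshold for $\delta$).* Let $A=(1,1)^T$ and $b=(1,-1)^T$, so that $x^*=0$ and $\Delta=1$. Here $G$ is odd, so $F=0$, and (1.2) asserts that $x(t)\to0$. For both fields, however,

$$f_x(0,p,\delta)=(p-1)\ln\delta-1 .$$

If $(p-1)\ln\delta>1$, the origin is repelling, and (1.2) fails for every $x_0\ne0$ and every $c$. Thus the order $1/p$ in (2.4) cannot be improved, and (1.3) cannot be replaced by $\delta_j\to\Delta$.

*Example 2 (the Lipschitz constant).* The proof in [4] calls for a constant $K$, independent of $p$ and $\delta$, such that $\|f_x(x)-f_x(x^*)\|\le K\|x-x^*\|$ near $x^*$. Take the system of Example 1.

With $\delta=1$, the derivative of $f_3$ is $-\frac12\bigl(g'(1+x)+g'(1-x)\bigr)$. It equals $-1$ at $x=0$ and tends to $-\infty$ as $p\to\infty$ for each fixed $x\in(0,1)$. So there is no such $K$ for $f_3$.

For $f_1$ and $|x|<1$, we have

$$f_1(x,p,\delta)-f_1(x,p,1)=\bigl(x+\psi(x)\bigr)\ln\delta,\qquad \psi(x)=\tanh\bigl((p-2)\operatorname{artanh}x\bigr).$$

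A constant valid both for $\delta=1$ and for $\ln\delta=p^{-3/2}$ would give

$$p^{-3/2}\,|\psi'(0)-\psi'(1/p)|\le2K/p .$$

This is impossible for large $p$, because $\psi'(0)-\psi'(1/p)\sim p\tanh^2 1$. Both choices of $\delta$ satisfy (1.3).

**5. Conclusions.** Boggs's theorem follows from the single inequality (3.2), which also gives an explicit constant, a rate of decay independent of $p$, and the corresponding bound for Euler's method. Theorem 4.1 makes the set of starting points independent of $p$ as well.

As in [4], the results are local and presuppose sufficiently accurate estimates of $\Delta$. We have not shown that the rescaling rule proposed there produces such estimates, and we have not treated integration schemes other than Euler's.
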